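\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{hyperref}
\date{}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cqfd}{\hfill$\square$}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\large Gaussian concentration and Cram\'er's theorem\\ for sums and sample quantiles under association}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 5mm

\begin{abstract}
We prove that a bounded associated sequence with exponentially decaying covariances satisfies the inequalities of Hoeffding and McDiarmid, with no logarithmic correction, and Cram\'er's relative error estimate up to $c\sqrt n$ standard deviations. We deduce a Dvoretzky-Kiefer-Wolfowitz inequality and a Cram\'er theorem for sample quantiles in the same range. No slower decay of the covariances guarantees exponentially small deviation probabilities for a sample quantile. For random fields and for stretched exponential decay, we determine the exact order of the range in which Cram\'er's estimate holds.
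\end{abstract}
\vskip 4mm

\section{Introduction}
Following \cite{esary}, a finite family $Y=(Y_i)$ of real random variables is called associated when
\[
\Cov\big(g(Y),h(Y)\big)\geq 0
\]
for all bounded measurable functions $g$ and $h$ that are nondecreasing in each coordinate. An infinite family is associated when its finite subfamilies are. Increasing functions of independent variables and ferromagnetic spin systems are the standard examples. For such families one hopes to recover the classical theorems from conditions on the covariances alone.

Let $(X_n)_{n\geq1}$ be a stationary associated sequence with marginal distribution function $F$. Write $I(A)$ for the indicator of $A$ and $F_n(x)=n^{-1}\sum_{i=1}^n I(X_i\leq x)$. For $0<p<1$, the quantile and the sample quantile of order $p$ are
\[
x_p:=\inf\{x: F(x)\geq p\},\qquad x_{n,p}:=\inf\{x: F_n(x)\geq p\}.
\]
When the covariances decay exponentially, \cite{douge2020} approximates the law of $x_{n,p}$ by a normal law with an absolute error $O(n^{-1/2}\log^2n)$. Such a bound says nothing about probabilities smaller than the error, and the tail estimate used in its proof bounds $P(|x_{n,p}-x_p|>\varepsilon)$ only by $Ce^{-c\sqrt n\,\varepsilon}$. For independent data the bound is $Ce^{-cn\varepsilon^2}$, by the inequality of \cite{dkw}, and the normal approximation holds with a controlled \emph{relative} error up to $o(\sqrt n)$ standard deviations \citep{fan}.

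We show that both facts survive under the hypotheses of \cite{douge2020}. They follow from two general theorems on associated variables $Y_i\in[0,1]$ with exponentially decaying covariances, stationary or not. The first is Gaussian concentration for all separately Lipschitz functions. It contains Hoeffding's inequality
\begin{equation}\label{hoeff}
P\Big(\Big|\sum_{i=1}^n(Y_i-EY_i)\Big|\geq x\Big)\leq 2e^{-cx^2/n},\qquad x>0.
\end{equation}
The second says that the tail of the standardized sum at $t$ equals the normal tail multiplied by $\exp O\big((1+t)^3/\sqrt n\big)$, for $0\leq t\leq c\sqrt n$.

Many papers have worked towards (\ref{hoeff}), among them \cite{ioannides}, \cite{oliveira}, \cite{douge2007}, \cite{doukhan} and \cite{xing}. The strongest bounds we know of come from \cite{mpr2009}. Their results are stated for geometrically strongly mixing sequences, but they point out that only covariances of monotone functions are used. They obtain (\ref{hoeff}) with $n$ replaced by $n+x\log n\log\log n$ or by $n\log n$. At $x=\varepsilon n$ this gives $e^{-cn/\log n}$, so that even an exponential rate in the law of large numbers is not reached. The large deviation theorem of \cite{henriques} assumes a decay faster than exponential. Gaussian concentration of nonlinear functions is usually derived from couplings of conditional laws \citep{cckr} or from finitary codings \citep{cgt}. We assume no structure of this kind.

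On the side of normal approximation, absolute error bounds are due to \cite{birkel} for associated sums and to \cite{lahiri} for quantiles of mixing sequences. Relative errors under association were studied by \cite{cagin} and \cite{sreehari}, for $t=O(\sqrt{\log n})$ and under polynomial assumptions. For functions of independent innovations, \cite{jirak} obtains the optimal relative error for $t\leq cn^{1/6}$ when the $L^1$ coupling coefficients decay exponentially. He also obtains expansions up to $n^{\beta}$, $\beta<1/2$, under coupling conditions in an exponential Orlicz norm.

The usual covariance inequalities are expressed through supremum norms. This is wasteful for a function such as $G=\exp(s\sum Y_i)$, whose supremum is exponentially larger than its mean. Our main tool, Lemma \ref{key}, is a covariance inequality with $EG$ in place of $\sup G$. We construct increasing majorants whose covariance at distance $m$ is bounded in terms of the same quantity at larger distances, and we solve this recursion. No blocking is needed.

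In risk management, $x_{n,p}$ is the empirical value at risk. Our results control the probability of a large estimation error, simultaneously for all levels $p$ and without any moment assumption.

Section 2 states the hypotheses and the theorems. Section 3 contains the two covariance estimates on which everything rests. The five theorems are proved in Sections 4 to 8, and the known facts that we use are recalled in the appendix.

\section{Assumptions and main results}
Let $\Lambda\subset\mathbb Z^d$ be a set of $n$ points, let $|\cdot|$ be the maximum norm, and let $a_0,a>0$ and $0<\gamma\leq1$. The first condition concerns a bounded family $Y=(Y_i)_{i\in\Lambda}$. The other two concern the stationary associated sequence $(X_n)_{n\geq1}$.
\begin{enumerate}
\item[(C.1)] The $Y_i$ are associated, take values in $[0,1]$, and satisfy
\[
c_{ij}:=\Cov(Y_i,Y_j)\leq a_0\exp\big(-a|i-j|^{\gamma d}\big),\qquad i,j\in\Lambda.
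\]
\item[(C.2)] $F$ is continuous and, for all $k\geq1$,
\[
\sup_{x,y\in\mathbb R}\Cov\big(I(X_1\leq x),I(X_{k+1}\leq y)\big)\leq a_0e^{-ak}.
\]
\item[(C.3)] $F''$ exists and is bounded near $x_p$, and $f(x_p):=F'(x_p)>0$.
\end{enumerate}
A sequence with exponentially decaying covariances corresponds to $d=\gamma=1$ in (C.1), and a field with exponentially decaying covariances to $\gamma=1/d$.

If $X_1$ has a bounded density and a finite variance, the supremum in (C.2) is at most a constant times $\Cov(X_1,X_{k+1})^{1/3}$ \citep{bagai,yu}. Hence (C.2) and (C.3) follow from the hypotheses of Theorem 1 of \cite{douge2020}.

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $a_0,a,\gamma$ and $d$. The standard normal distribution function is $\Phi$.

\begin{theorem}\label{thm1}
Assume (C.1). Let $g:[0,1]^\Lambda\to\mathbb R$ satisfy $|g(x)-g(y)|\leq\sum_ib_i|x_i-y_i|$, where $b_i\geq 0$ and $V:=\sum_ib_i^2>0$.
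\begin{enumerate}
\item[(i)] If $\gamma=1$, then $E\exp\big(g(Y)-Eg(Y)\big)\leq e^{CV}$. Consequently
\[
P\big(|g(Y)-Eg(Y)|\geq x\big)\leq2e^{-cx^2/V},\qquad x>0.
\]
\item[(ii)] If $\gamma=1$, then for every $\lambda\in\mathbb R^\Lambda$ the sum $W=\sum_i\lambda_i(Y_i-EY_i)$ satisfies
\[
\Big|\log Ee^{W}-\frac12\Var W\Big|\leq C\sum_i|\lambda_i|^3 .
\]
\item[(iii)] If $0<\gamma\leq1$ and $\max_ib_i\leq1$, then
\[
P\big(|g(Y)-Eg(Y)|\geq x\big)\leq C\exp\big(-c\min\{x^2/V,\,x^\gamma\}\big),\qquad x>0.
\]
\end{enumerate}
\end{theorem}

For sums of mixing sequences and $\gamma<1$, bounds of the type (iii) are due to \cite{mpr2011}.

\begin{theorem}\label{thm2}
Assume (C.1). Let $S=\sum_{i\in\Lambda}Y_i$, suppose that $\Var S\geq vn$ with $v>0$, and put $Z=(S-ES)/\sqrt{\Var S}$. There are constants $c$ and $C$, depending also on $v$, such that
\begin{equation}\label{cramer}
\left|\log\frac{P(Z>t)}{1-\Phi(t)}\right|\leq C\,\frac{(1+t)^3}{\sqrt n}
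\end{equation}
for all $t\geq0$ with $1+t\leq c\,n^{\gamma/(4-2\gamma)}$. The same holds with $-Z$ in place of $Z$, and with $\geq t$ in place of $>t$.
\end{theorem}

For $\gamma=1$ the range is $1+t\leq c\sqrt n$, and both the range and the error are those of the independent case. The covariances being nonnegative, one may take $v=\min_i\Var Y_i$ whenever this is positive.

We turn to the sample quantiles. Set
\[
\sigma^2(x):=\Var\big(I(X_1\leq x)\big)+2\sum_{k=1}^\infty\Cov\big(I(X_1\leq x),I(X_{k+1}\leq x)\big),
\]
and, under (C.2) and (C.3), $a_p:=\sigma(x_p)/f(x_p)$ and $T_n:=\sqrt n(x_{n,p}-x_p)/a_p$.

\begin{theorem}\label{thm3}
Assume (C.2). For all $n\geq1$ and $\varepsilon>0$,
\[
P\Big(\sup_{0<p<1}|F(x_{n,p})-p|\geq\varepsilon\Big)\leq P\Big(\sup_{x\in\mathbb R}|F_n(x)-F(x)|\geq\varepsilon\Big)\leq Ce^{-cn\varepsilon^2}.
\]
\end{theorem}

\begin{theorem}\label{thm4}
Assume (C.2) and (C.3). There are constants $c$ and $C$, independent of $n$ and $t$, such that for all $t\geq0$ with $1+t\leq c\sqrt n$,
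\[
\left|\log\frac{P(T_n>t)}{1-\Phi(t)}\right|+\left|\log\frac{P(T_n\leq-t)}{\Phi(-t)}\right|\leq C\,\frac{(1+t)^3}{\sqrt n}\,\log\frac{\sqrt n}{1+t}.
\]
If $\sigma^2(x)-\sigma^2(x_p)=O(|x-x_p|)$ as $x\to x_p$, the last logarithm can be deleted.
\end{theorem}

In particular, $\sup_t|P(T_n\leq t)-\Phi(t)|=O(n^{-1/2}\log n)$. At the other end of the range we obtain the following.

\begin{corollary}\label{cor}
Assume (C.2). If $p<F(y)<1$, the limit
\[
\mathcal I(y):=-\lim_{n\to\infty}n^{-1}\log P(x_{n,p}>y)
\]
exists, and $\mathcal I(y)\geq c(F(y)-p)^2$. If (C.3) also holds, then as $u\downarrow0$,
\[
\mathcal I(x_p+u)=\frac{u^2}{2a_p^2}+O\Big(u^3\log\frac1u\Big).
\]
\end{corollary}

The last theorem shows that exponential decay is exactly the covariance condition needed for these results, and that the range in Theorem \ref{thm2} has the right order.

\begin{theorem}\label{thm5}
\begin{enumerate}
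\item[(i)] Let $0<p<1$, and let $\kappa:\{1,2,\ldots\}\to(0,1]$ be nonincreasing with $\limsup_k k^{-1}\log\kappa(k)=0$. There is a bounded stationary associated sequence, with a bounded density and satisfying (C.3), such that $\Cov(X_1,X_{k+1})\leq\kappa(k)$ for all $k\geq1$ and, for some $y$ with $F(y)>p$,
\[
\limsup_{n\to\infty}n^{-1}\log P(x_{n,p}>y)=0.
\]
\item[(ii)] Let $d\geq1$ and $0<\gamma<1$. There are a nondegenerate stationary field satisfying (C.1) and a constant $B$ such that, for all large cubes $\Lambda$,
\[
P(Z>t)\geq e^{-t^2/4}\qquad\text{at }\ t=Bn^{\gamma/(4-2\gamma)}.
\]
Thus (\ref{cramer}) fails at this value of $t$.
\end{enumerate}
\end{theorem}

\vskip 2mm
\noindent{\large\textbf{Two illustrations}}

\noindent Consider a stationary associated sequence with finitely many values and exponentially decaying covariances. Theorem \ref{thm1}(i), applied to the $\ell^1$ distance to a set, gives the blowing-up property. By \cite{marton}, the sequence is therefore a stationary coding of an independent sequence.

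Next, consider the plus phase of the planar Ising model at any temperature below the critical one. It is associated and its covariances decay exponentially \citep{ccs}, so the rescaled spins satisfy (C.1) with $d=2$ and $\gamma=1/2$. Theorem \ref{thm1}(iii) gives deviation bounds of surface order for all Lipschitz observables. Theorem \ref{thm2} describes the deviations of the magnetization up to $cn^{2/3}$, which is the scale on which a droplet is known to form \citep{bck}. The restriction of the field to a line satisfies (C.1) with $d=\gamma=1$, and so has Gaussian concentration.

\section{Preliminaries}
In this section (C.1) holds. Put $\nu:=\gamma d$, $\theta:=2^{-\nu}a/4$ and
\[
\omega(u):=\min\{u,u^\gamma\},\qquad u\geq0.
\]
The function $\omega$ is increasing and concave. Hence it is subadditive, and $\omega(u)/u$ is nonincreasing.

Inside an expectation or a covariance, a function on $[0,1]^\Lambda$ is evaluated at $Y$. We write $h\preceq H$ when $H+h$ and $H-h$ are both coordinatewise nondecreasing. For a function $R$ on $[0,1]^\Lambda$, let $D_kR(x)$ be its Lipschitz constant in the $k$th coordinate, the other coordinates being fixed at those of $x$.

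Let $\mathcal G(\varepsilon)$ be the class of functions $G:[0,1]^\Lambda\to(0,\infty)$ such that
\[
|\log G(x)-\log G(y)|\leq\varepsilon\,\omega\Big(\sum_k|x_k-y_k|\Big).
\]
If $G\in\mathcal G(\varepsilon)$ and $\varepsilon\leq1/2$, then
\begin{equation}\label{DG}
D_kG\leq\varepsilon e^\varepsilon G\leq2\varepsilon G.
\end{equation}

Once a site $o\in\Lambda$ is fixed, we write $\|k\|:=\max\{1,|k-o|\}$. For an integer $r\geq1$, at most $(2r)^d$ sites satisfy $\|k\|<r$. We may assume that $a_0\geq e^a$, and then
\begin{equation}\label{cik}
c_{ik}\leq a_0e^{-4\theta\|k\|^\nu}\qquad\text{whenever }|i-o|\leq\|k\|/2.
\end{equation}
Indeed, $|i-k|\geq\|k\|/2$ if $k\neq o$, and the right side is at least $1$ if $k=o$.

\begin{lemma}\label{key}
There are constants $\varepsilon_0\in(0,1/2]$ and $C$ with the following property. Let $G\in\mathcal G(\varepsilon_0)$, $o\in\Lambda$, and let $m\geq1$ be an integer. Suppose that $R$ depends only on the coordinates $x_k$ with $\|k\|\geq m$, and that
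\[
D_kR\leq e^{\theta\|k\|^\nu/2}\,G,\qquad k\in\Lambda.
\]
If $i,j\in\Lambda$ are within distance $m/2$ of $o$ and $h\preceq x_i+x_j$, then
\[
|\Cov(h,R)|\leq Ce^{-\theta m^\nu}EG.
\]
\end{lemma}

Note that for $m=1$ the function $R$ may depend on all the coordinates.

\vskip 2mm
\noindent\textbf{Proof.} Fix an integer $L\geq2$ with $L^\nu\geq4$, and let $\Sigma:=\sum_{k\in\mathbb Z^d}e^{-\theta\|k\|^\nu}$. Choose $\varepsilon_0\in(0,1/2]$ so that
\begin{equation}\label{eps}
\varepsilon_0(2L)^\nu\leq\frac\theta4,\qquad4\varepsilon_0\sup_{s\geq1}(2s)^de^{-\theta s^\nu/4}\leq1,\qquad16\,\varepsilon_0\Sigma\leq1.
\end{equation}
For an integer $r\geq1$, let $G_r(x)$ be the value of $G$ at the point obtained from $x$ by replacing with $0$ every coordinate $x_k$ such that $\|k\|<r$. Then $G_r\in\mathcal G(\varepsilon_0)$ and $|\log(G_r/G)|\leq\varepsilon_0(2r)^\nu$. By (\ref{eps}),
\begin{equation}\label{Gr}
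e^{-\theta s^\nu/4}\,G\leq G_r\leq e^{\theta s^\nu/4}\,G\qquad\text{whenever }r\leq Ls.
\end{equation}
For every integer $m\geq1$, define
\[
H_m(x):=2\sum_{k\in\Lambda,\ \|k\|\geq m}e^{\theta\|k\|^\nu}\,x_k\,G_{L\|k\|}(x).
\]
This function depends only on the $x_k$ with $\|k\|\geq m$.

We first show that $H_m$ is increasing, with a lower bound on its slopes. Fix $x$ and a site $k$ with $s:=\|k\|\geq m$, and let only the $k$th coordinate vary. Since $G_{Ls}$ does not depend on $x_k$, the term of index $k$ is linear. By (\ref{Gr}), its slope is at least $2e^{3\theta s^\nu/4}G(x)$. A term of index $l\neq k$ is constant unless $L\|l\|\leq s$. There are at most $(2s)^d$ such indices, and they satisfy $\|l\|^\nu\leq s^\nu/4$. By (\ref{DG}), (\ref{Gr}) and (\ref{eps}), the sum of these terms has Lipschitz constant at most
\[
(2s)^d\cdot2e^{\theta s^\nu/4}\cdot2\varepsilon_0e^{\theta s^\nu/4}G(x)\leq e^{3\theta s^\nu/4}G(x).
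\]
Hence all difference quotients of $H_m$ along this line are at least $e^{3\theta s^\nu/4}G(x)$. Moreover $D_kG_m\leq2\varepsilon_0e^{\theta s^\nu/4}G$, by (\ref{DG}) and (\ref{Gr}). It follows that
\begin{equation}\label{dom}
R\preceq H_m\qquad\text{and}\qquad G_m\preceq2\varepsilon_0H_m,
\end{equation}
the second relation being valid for every $m\geq1$.

Now put
\[
\eta(m):=\max_{i\in\Lambda,\ |i-o|\leq m/2}\Cov(Y_i,H_m),\qquad\eta^*:=\sup_{m\geq1}e^{\theta m^\nu}\eta(m).
\]
As $\Lambda$ is finite, $H_m=0$ for large $m$, so $0\leq\eta^*<\infty$. Let $|i-o|\leq m/2$ and $s=\|k\|\geq m$. We have the identity
\[
\Cov(Y_i,Y_kG_{Ls})=c_{ik}\,EG_{Ls}+\Cov\big((Y_i-EY_i)Y_k,\,G_{Ls}\big).
\]
The first term is at most $a_0e^{-3\theta s^\nu}EG$, by (\ref{cik}) and (\ref{Gr}). For the second, note that $(x_i-EY_i)x_k\preceq x_i+x_k$, also when $i=k$, and that $i$ and $k$ are within distance $Ls/2$ of $o$. By Lemma \ref{lemA2} and (\ref{dom}), the second term is at most
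\[
2\varepsilon_0\Cov(Y_i+Y_k,H_{Ls})\leq4\varepsilon_0\,\eta(Ls)\leq4\varepsilon_0\,\eta^*e^{-4\theta s^\nu}.
\]
Multiplying by $2e^{\theta s^\nu}$ and summing over $k$, we get
\[
\eta(m)\leq2(a_0EG+4\varepsilon_0\eta^*)\sum_{\|k\|\geq m}e^{-2\theta\|k\|^\nu}\leq2\Sigma\,(a_0EG+4\varepsilon_0\eta^*)\,e^{-\theta m^\nu}.
\]
By (\ref{eps}), this gives $\eta^*\leq2a_0\Sigma\,EG+\eta^*/2$, that is, $\eta^*\leq4a_0\Sigma\,EG$. Finally, Lemma \ref{lemA2} and (\ref{dom}) give $|\Cov(h,R)|\leq\Cov(Y_i+Y_j,H_m)\leq2\eta(m)$. \cqfd

\vskip 3mm
The next lemma is an approximate form of Stein's identity. Removing growing neighborhoods of a site is a classical device; see \cite{tikhomirov} and \cite{birkel}. What Lemma \ref{key} adds is that the whole error is an average of $\psi$ under the law of $W$. By a \emph{test function} we mean a function $\varphi\in C^1(\mathbb R)$ whose derivative is locally absolutely continuous.

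\begin{lemma}\label{stein}
There are constants $\varepsilon_1\in(0,\varepsilon_0]$ and $C$ with the following property. Let $\lambda\in[-1,1]^\Lambda$ and $W=\sum_i\lambda_i(Y_i-EY_i)$. Let $\psi:\mathbb R\to(0,\infty)$ satisfy
\[
|\log\psi(u)-\log\psi(u')|\leq\varepsilon_1\,\omega(|u-u'|),\qquad u,u'\in\mathbb R,
\]
and let $\varphi$ be a test function with $|\varphi''|\leq\psi$ almost everywhere. Then
\[
\big|E\,W\varphi(W)-\Var(W)\,E\varphi'(W)\big|\leq C\sum_i|\lambda_i|^3\;E\psi(W).
\]
\end{lemma}

\noindent\textbf{Proof.} Take $\varepsilon_1:=\min\{\varepsilon_0,\,5^{-\nu}\theta/6\}$. Let $w(x):=\sum_k\lambda_k(x_k-EY_k)$ and $G:=\psi(w)$, so that $G\in\mathcal G(\varepsilon_0)$. Fix $o\in\Lambda$ and put $\ell_o:=\max_k|\lambda_k|e^{-\varepsilon_1\|k\|^\nu}$. It suffices to prove
\begin{equation}\label{local}
\Big|\Cov\big(Y_o,\varphi(W)\big)-\sum_j\lambda_jc_{oj}\,E\varphi'(W)\Big|\leq C\ell_o^2\,EG.
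\end{equation}
Indeed, the lemma follows on multiplying by $\lambda_o$ and summing over $o$, because $|\lambda_o|\leq2\ell_o$ and
\[
\sum_o\ell_o^3\leq\sum_o\sum_k|\lambda_k|^3e^{-3\varepsilon_1|k-o|^\nu}\leq C\sum_k|\lambda_k|^3.
\]

List the sites of $\Lambda$ in order of nondecreasing $\|\cdot\|$, and let $A_j$ be the set of sites listed no later than $j$. For $j\in\Lambda$ and $r:=\|j\|$, define
\[
w_j:=w-\sum_{k\in A_j}\lambda_kx_k,\qquad v_j:=w-\sum_{\|k\|<2r}\lambda_kx_k,
\]
\[
\Delta_j:=\varphi(w_j+\lambda_jx_j)-\varphi(w_j),\qquad R_j:=\Delta_j-\lambda_jx_j\varphi'(v_j).
\]
The sum $\sum_j\Delta_j$ telescopes, and it differs from $\varphi(w)$ by a constant. Furthermore,
\begin{align}
\Cov(Y_o,\Delta_j)-\lambda_jc_{oj}E\varphi'(W)={}&\Cov(Y_o,R_j)+\Cov\big((Y_o-EY_o)Y_j,\,\lambda_j\varphi'(v_j)\big)\nonumber\\
&+c_{oj}\,\lambda_jE\big[\varphi'(v_j)-\varphi'(w)\big].\label{three}
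\end{align}
The function $R_j$ depends only on the $x_k$ with $\|k\|\geq r$, and $v_j$ only on those with $\|k\|\geq2r$.

Fix $x$ and let a single coordinate vary. The values of $w_j$, $w_j+\lambda_jx_j$ and $v_j$ stay within distance $(4r)^d+1\leq(5r)^d$ of $w(x)$. On this interval, $\varphi'$ has Lipschitz constant at most $\Gamma:=e^{\varepsilon_1(5r)^\nu}G(x)$. Put $s_j:=\sum_{\|k\|<2r}|\lambda_k|$. The derivative of $R_j$ in $x_j$ is $\lambda_j[\varphi'(w_j+\lambda_jx_j)-\varphi'(v_j)]$. For $k\neq j$, the derivative of $\Delta_j$ in $x_k$ is either $0$ or $\lambda_k[\varphi'(w_j+\lambda_jx_j)-\varphi'(w_j)]$. Therefore
\begin{align*}
D_jR_j&\leq|\lambda_j|s_j\Gamma,&D_kR_j&\leq2|\lambda_j\lambda_k|\Gamma\quad(k\neq j),\\
D_k\big(\lambda_j\varphi'(v_j)\big)&\leq|\lambda_j\lambda_k|\Gamma,&|\lambda_j|\,|\varphi'(v_j)-\varphi'(w)|&\leq|\lambda_j|s_j\Gamma.
\end{align*}
Now $|\lambda_k|\leq\ell_oe^{\varepsilon_1\|k\|^\nu}$, $s_j\leq(4r)^d\ell_oe^{\varepsilon_1(2r)^\nu}$ and $3\varepsilon_15^\nu\leq\theta/2$. With $K_r:=2(4r)^de^{\theta r^\nu/2}\ell_o^2$, this gives
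\[
|\lambda_j|s_j\Gamma\leq K_r\,G,\qquad2|\lambda_j\lambda_k|\Gamma\leq K_r\,e^{\theta\|k\|^\nu/2}G.
\]
Apply Lemma \ref{key} with $m=r$ to the first term on the right of (\ref{three}), and with $m=2r$ to the second. Apply (\ref{cik}) to the third. Each term is bounded in absolute value by
\[
CK_re^{-\theta r^\nu}EG\leq Cr^de^{-\theta r^\nu/2}\,\ell_o^2\,EG.
\]
Summing over $j$ proves (\ref{local}). \cqfd

\section{Proof of Theorem \ref{thm1}}
Let $l(x):=\sum_ib_ix_i$, so that $g\preceq l$. Then $g$ is the sum of the nondecreasing function $(g+l)/2$ and the nonincreasing function $(g-l)/2$, both of which have Lipschitz constants $b_i$. Using the Cauchy-Schwarz inequality in (i) and a union bound in (iii), we may assume that $g$ is nondecreasing or nonincreasing. We also assume that $Eg=0$.

Suppose that $\max_ib_i\leq1$ and $0<s\leq\varepsilon_0$. Let $\varphi>0$ be a nondecreasing function such that
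\begin{equation}\label{phi}
|\log\varphi(u)-\log\varphi(u')|\leq\min\big\{s|u-u'|,\ \varepsilon_0\,\omega(|u-u'|)\big\}.
\end{equation}
Then $G:=\varphi(g)$ is monotone, belongs to $\mathcal G(\varepsilon_0)$, and satisfies $D_kG\leq2sb_kG$. Lemma \ref{key}, with $m=1$ and $R$ a multiple of $G$, gives
\[
|\Cov(Y_o,G)|\leq Cs\sum_kb_ke^{-\theta|k-o|^\nu/2}\,EG,\qquad o\in\Lambda.
\]
By Lemma \ref{lemA2}, $\Cov(g,G)\leq|\Cov(l,G)|$. Since $2b_ob_k\leq b_o^2+b_k^2$, we conclude that
\begin{equation}\label{gphi}
E\,g\varphi(g)\leq CsV\,E\varphi(g).
\end{equation}

\vskip 2mm
\noindent\emph{Proof of (i).} Set equal to $0$ the coordinates with $b_i>\varepsilon_0$, and center again. This preserves monotonicity and changes $g$ by at most $2\sum_{b_i>\varepsilon_0}b_i\leq2V/\varepsilon_0$. We may thus assume that $\max_ib_i\leq\varepsilon_0$. As $\gamma=1$, the function $\varphi(u)=e^{su}$ satisfies (\ref{phi}). Inequality (\ref{gphi}) for $g/\varepsilon_0$ then becomes a differential inequality for the Laplace transform, as in \cite{chatterjee}:
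\[
\frac d{ds}\log Ee^{sg/\varepsilon_0}\leq CsV/\varepsilon_0^2,\qquad0<s\leq\varepsilon_0.
\]
Integration gives $Ee^g\leq e^{CV}$. The tail bound follows by applying this to the multiples of $g$ and using Markov's inequality.

\vskip 2mm
\noindent\emph{Proof of (ii).} First let $\max_i|\lambda_i|\leq\varepsilon_1$. For $0<s\leq1$, apply Lemma \ref{stein} to $\lambda/\varepsilon_1$, with $\varphi(u)=e^{s\varepsilon_1u}$ and $\psi=\varphi''$. We obtain
\[
\Big|\frac d{ds}\log Ee^{sW}-s\Var W\Big|\leq Cs^2\sum_i|\lambda_i|^3,
\]
and it remains to integrate over $s$. In general, let $W'$ be the part of $W$ made of the terms with $|\lambda_i|\leq\varepsilon_1$. Then $|W-W'|\leq\varepsilon_1^{-2}\sum_i|\lambda_i|^3$, and
\[
|\Var W-\Var W'|\leq\frac2{\varepsilon_1}\sum_{i,j}\lambda_i^2|\lambda_j|c_{ij}\leq C\sum_i|\lambda_i|^3,
\]
because $\lambda_i^2|\lambda_j|\leq|\lambda_i|^3+|\lambda_j|^3$. So the assertion for $W$ follows from that for $W'$.

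\vskip 2mm
\noindent\emph{Proof of (iii).} We may assume $x\geq\sqrt V$. For a small constant $c_0\leq\varepsilon_0$, put
\[
s:=c_0\min\{x/V,\ \omega(x)/x\},\qquad\varphi(u):=\exp\big(s\min\{u_+,x\}\big).
\]
Condition (\ref{phi}) holds, since $\omega$ is increasing and $\omega(u)/u$ is nonincreasing. If $c_0$ is small enough, (\ref{gphi}) gives $E(g-x/2)\varphi(g)\leq0$. Hence
\[
\frac x2\,e^{sx}P(g\geq x)\leq E\Big(\frac x2-g\Big)_+\varphi(g)\leq e^{sx/2}\Big(\frac x2+E|g|\Big).
\]
By Lemma \ref{lemA2}, $\Var g\leq\Var l\leq CV\leq Cx^2$. Thus $P(g\geq x)\leq Ce^{-sx/2}$, and the same holds for $-g$. As $\omega(x)\geq x^\gamma-1$, the theorem is proved. \cqfd

\section{Proof of Theorem \ref{thm2}}
Moderate deviations have been derived from Stein identities by \cite{raic} and \cite{cfs}. To reach the whole range we argue directly, with test functions whose exponent absorbs the error term.

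Put
\[
\delta:=(\Var S)^{-1/2}\leq(vn)^{-1/2},\qquad\tau:=1+t,\qquad\rho:=\delta^\gamma\tau^{2-\gamma}.
\]
Through the choice of $c$ in the statement, we may assume that $\rho$ is smaller than any prescribed constant. The constants below do not depend on this choice. In particular, $\delta\leq\delta\tau\leq(\delta\tau)^\gamma\leq\rho\leq1$.

Call a function $\psi>0$ \emph{admissible} if $|\log\psi(z)-\log\psi(z')|\leq\varepsilon_1\omega(|z-z'|/\delta)$ for all $z,z'$. Write $\mathcal A\varphi(z):=z\varphi(z)-\varphi'(z)$. Lemma \ref{stein}, with all $\lambda_i=1$ and the function $u\mapsto\varphi(\delta u)$, gives a constant $K$ such that
\begin{equation}\label{A}
|E\mathcal A\varphi(Z)|\leq K\delta\,E\psi(Z)
\end{equation}
whenever $\varphi$ is a test function, $\psi$ is admissible and $|\varphi''|\leq\psi$. Taking all $\lambda_i=-1$ gives the same for $-Z$, so everything below applies to $-Z$ as well. Define
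\[
\mu(t):=E\,ZI(Z>t),\qquad\chi(z):=\exp\big(-\beta\,\omega(|z-t|/\delta)\big),
\]
where $\beta:=\frac12\min\{\varepsilon_1,1/K\}$. The function $\chi$ is admissible, and $\chi\geq1/e$ on $[t-\delta,t+\delta]$.

\vskip 2mm
\noindent\emph{Step 1: the mass near $t$.} We show that
\begin{equation}\label{chi}
E\chi(Z)\leq C\delta\,\mu(t).
\end{equation}
Let $\varphi(z):=\int_{-\infty}^z\chi(u)\,du$. Then $|\varphi''|\leq\beta\chi/\delta$, and (\ref{A}) yields $E\chi(Z)\leq2E\,Z\varphi(Z)$. The elementary bound
\[
\int_y^\infty e^{-\beta\omega(u)}du\leq C(1+y)^{1-\gamma}e^{-\beta\omega(y)},\qquad y\geq0,
\]
shows that $0\leq\varphi\leq C\delta$. It also shows that, for $0\leq z\leq t$,
\[
z\varphi(z)\leq C\tau\delta(\tau/\delta)^{1-\gamma}\chi(z)=C\rho\,\chi(z).
\]
Hence $E\chi(Z)\leq C\delta\mu(t)+C\rho\,E\chi(Z)$, and (\ref{chi}) follows since $\rho$ is small.

\vskip 2mm
\noindent\emph{Step 2: functions with a corner at $t$.} From now on, a derivative at $t$ means the left derivative. Let $\varphi_0(z):=(z-t)_+$. Let $\varphi_1$ be equal to $(z-t+\delta)^2/(4\delta)$ on $[t-\delta,t+\delta]$ and to $\varphi_0$ elsewhere. Then $\varphi_1$ is a test function, $|\varphi_1''|\leq e\chi/(2\delta)$, and
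\[
|\mathcal A\varphi_0(z)-\mathcal A\varphi_1(z)|\leq(\tau\delta+1)\,I(|z-t|\leq\delta)\leq2e\chi(z).
\]
By (\ref{A}) and (\ref{chi}), $|E\mathcal A\varphi_0(Z)|\leq C\delta\mu(t)$. Consequently, if $\varphi-J\varphi_0$ is a test function for some $J\in\mathbb R$, and $|\varphi''|\leq\psi$ almost everywhere with $\psi$ admissible, then
\begin{equation}\label{corner}
|E\mathcal A\varphi(Z)|\leq K\delta\,E\psi(Z)+C|J|\,\delta\,\mu(t).
\end{equation}

\vskip 2mm
\noindent\emph{Step 3: comparison of $P(Z>t)$ with $\mu(t)$.} The Mills ratio
\[
M(z):=\frac{1-\Phi(z)}{\Phi'(z)}=\int_0^\infty e^{-zu-u^2/2}du
\]
satisfies $\mathcal AM=1$. On $[0,\infty)$ we have $|M'|\leq1$, $|M''|\leq2$ and $1/M(z)\leq C(1+z)$. Take $\varphi(z):=M(\max\{z,t\})$. Since $EZ=0$,
\[
E\mathcal A\varphi(Z)=P(Z>t)-M(t)\mu(t).
\]
We apply (\ref{corner}) with $J=M'(t)$ and $\psi(z)=2\chi(\min\{z,t\})$. Since $\psi(z)\leq2I(z>t)+2\chi(z)$, we get from (\ref{chi})
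\[
|P(Z>t)-M(t)\mu(t)|\leq C\delta\big(P(Z>t)+\mu(t)\big).
\]
Together with $P(Z=t)\leq E\chi(Z)$, this gives
\begin{equation}\label{mills}
P(Z>t)=M(t)\mu(t)\big(1+O(\delta\tau)\big),\qquad P(Z\geq t)=M(t)\mu(t)\big(1+O(\delta\tau)\big).
\end{equation}
The variables $Z$ and $-Z$ have the same $\mu(0)$. Using (\ref{mills}) at $t=0$ for both, we find $1=P(Z>0)+P(-Z\geq0)=2M(0)\mu(0)(1+O(\delta))$. Thus
\begin{equation}\label{mu0}
\mu(0)=\Phi'(0)\big(1+O(\delta)\big).
\end{equation}

\vskip 2mm
\noindent\emph{Step 4: the size of $\mu(t)$.} Let $t>0$, and assume, as we may, that $8K\delta\tau\leq1/4$. For either choice of sign, put
\[
Q_\pm(z):=\frac{z^2}2\pm\frac{8K\delta z^3}3,\qquad\bar z:=\min\{z_+,t\},\qquad\varphi(z):=\exp Q_\pm(\bar z).
\]
On $[0,t]$ we have $0\leq Q_\pm'(z)\leq2z$ and $|Q_\pm''|\leq2$. The derivative of $\varphi$ is continuous at $0$, and its jump $J$ at $t$ satisfies $|J|\leq2t\varphi(t)$. Moreover $|\varphi''|\leq\psi$ almost everywhere, where
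\[
\psi(z):=4(1+\bar z^2)\,\varphi(z)\,\chi(\max\{z,t\}).
\]
Between two points $z$ and $z'$, the logarithm of $(1+\bar z^2)\varphi(z)$ changes by at most
\[
2\tau\min\{|z-z'|,\tau\}\leq2\rho\,\omega(|z-z'|/\delta).
\]
Here we used that $u\leq(\tau/\delta)^{1-\gamma}\omega(u)$ for $0\leq u\leq\tau/\delta$. Since $\beta\leq\varepsilon_1/2$, the function $\psi$ is admissible once $\rho\leq\varepsilon_1/4$.

Let $N:=E\,Z^2\varphi(Z)I(0<Z\leq t)$. A direct computation gives
\[
E\mathcal A\varphi(Z)=\varphi(t)\mu(t)-\mu(0)\mp8K\delta N.
\]
Separating the cases $z\leq\min\{1,t\}$, $1<z\leq t$ and $z>t$, we also have
\[
E\psi(Z)\leq8e+8N+4\tau^2\varphi(t)\,E\chi(Z).
\]
By (\ref{corner}), (\ref{chi}) and $\delta\tau\leq1$,
\[
\big|\varphi(t)\mu(t)-\mu(0)\mp8K\delta N\big|\leq8K\delta N+C\delta+C\delta\tau\,\varphi(t)\mu(t).
\]
For each sign, the terms in $N$ cancel in one of the two resulting inequalities. We are left with
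\begin{align*}
(1+C\delta\tau)\,e^{Q_+(t)}\mu(t)&\geq\mu(0)-C\delta,\\
(1-C\delta\tau)\,e^{Q_-(t)}\mu(t)&\leq\mu(0)+C\delta.
\end{align*}
In view of (\ref{mu0}), $\mu(t)=\Phi'(t)\exp O(\delta\tau^3)$. Substituting this in (\ref{mills}) proves Theorem \ref{thm2}. \cqfd

\section{Proof of Theorem \ref{thm3}}
The first inequality holds because $F_n(x_{n,p}-)\leq p\leq F_n(x_{n,p})$ and $F$ is continuous. For the second, we may assume $\varepsilon\leq1$. The variables $U_i:=F(X_i)$ are associated and uniform on $[0,1]$. Put
\[
\alpha(u):=\sum_{i=1}^n\big(I(U_i\leq u)-u\big),\qquad0\leq u\leq1.
\]
Almost surely, $n(F_n(x)-F(x))=\alpha(F(x))$ for all $x$.

Let $0\leq u<u+h\leq1$ and $\Delta:=\alpha(u+h)-\alpha(u)$. By (C.2), the covariance at lag $k\geq1$ of the variables $I(u<U_i\leq u+h)$ is bounded in absolute value by $\min\{h,4a_0e^{-ak}\}\leq C\sqrt h\,e^{-ak/2}$. So $\Var\Delta\leq Cn\sqrt h$. The interlaced sequence
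\[
Y_{2i}:=I(U_i>u),\qquad Y_{2i+1}:=I(U_i>u+h)
\]
satisfies (C.1) with $d=\gamma=1$ and with constants independent of $u$ and $h$. Theorem \ref{thm1}(ii), with $\lambda_{2i}=s$ and $\lambda_{2i+1}=-s$, gives
\begin{equation}\label{incr}
\log Ee^{s\Delta}\leq C_1n\big(s^2\sqrt h+|s|^3\big),\qquad s\in\mathbb R.
\end{equation}

Choose the integer $m$ with $\varepsilon/4<2^{-m}\leq\varepsilon/2$. For $1\leq j\leq m$ and $1\leq l\leq2^j$, let $\Delta_{j,l}:=\alpha(l2^{-j})-\alpha((l-1)2^{-j})$. Monotonicity of the empirical distribution function and the binary expansion give
\[
\sup_u|\alpha(u)|\leq\frac{n\varepsilon}2+\sum_{j=1}^m\max_l|\Delta_{j,l}|.
\]
Hence $\sup_u|\alpha(u)|\geq n\varepsilon$ implies that $|\Delta_{j,l}|\geq n\varepsilon/(4j^2)$ for some $j$ and $l$.

Use (\ref{incr}) with $h=2^{-j}$ and $s=\pm c_0\varepsilon2^{j/4}$, where $0<c_0\leq1$. Since $\varepsilon2^j\leq4$, we have $s^2\sqrt h+|s|^3\leq5c_0^2\varepsilon^2$. By Markov's inequality,
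\[
P\Big(|\Delta_{j,l}|\geq\frac{n\varepsilon}{4j^2}\Big)\leq2\exp\Big(-n\varepsilon^2\Big[\frac{c_02^{j/4}}{4j^2}-5C_1c_0^2\Big]\Big).
\]
As $\inf_j2^{j/4}j^{-3}>0$, the right side is at most $2e^{-cjn\varepsilon^2}$ for a suitable constant $c_0$. If $e^{-cn\varepsilon^2}\leq1/4$, it follows that
\[
P\Big(\sup_u|\alpha(u)|\geq n\varepsilon\Big)\leq\sum_{j\geq1}2^{j+1}e^{-cjn\varepsilon^2}\leq8e^{-cn\varepsilon^2}.
\]
Otherwise the last bound exceeds $1$ and there is nothing to prove. \cqfd

\section{Proof of Theorem \ref{thm4}}
In this section the constants may depend on $p$ and on the law of $(X_n)$. Put $\tau:=1+t$ and $h:=\tau/\sqrt n$; we may assume that $h$ is as small as needed. Let $y:=x_p\pm ta_pn^{-1/2}$, where the upper sign is used for the right tail and the lower sign for the left tail. The variables $Y_i:=I(X_i>y)$, $1\leq i\leq n$, satisfy (C.1) with $d=\gamma=1$, uniformly in $y$. Let $S$ and $Z$ be as in Theorem \ref{thm2}, so that $S-ES=n(F(y)-F_n(y))$. By Lemma \ref{lemA3}, for the upper and the lower sign respectively,
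\begin{equation}\label{events}
\{T_n>t\}=\{Z>t'\},\qquad\{T_n\leq-t\}=\{-Z\geq t'\},
\end{equation}
where $t':=n|F(y)-p|/\sqrt{\Var S}$.

By (C.3) and Taylor's formula,
\begin{equation}\label{taylor}
|F(y)-p|=t\,\sigma(x_p)\,n^{-1/2}\big(1+O(h)\big).
\end{equation}
Let $r_k(x):=\Cov\big(I(X_1\leq x),I(X_{k+1}\leq x)\big)$. Then $|r_k(y)-r_k(x_p)|\leq4|F(y)-p|\leq Ch$ for all $k\geq0$, and $0\leq r_k\leq a_0e^{-ak}$ for $k\geq1$. Therefore
\begin{equation}\label{zeta}
\zeta:=h+|\sigma^2(y)-\sigma^2(x_p)|\leq C\sum_{k\geq0}\min\{h,e^{-ak}\}\leq Ch\log\frac1h.
\end{equation}
Also $|\Var S-n\sigma^2(y)|\leq2\sum_kk\,r_k(y)\leq C$. Since $1/n\leq h$ and $\sigma^2(x_p)\geq p(1-p)$, we get
\[
\Var S=n\sigma^2(x_p)\big(1+O(\zeta)\big).
\]
With (\ref{taylor}), this gives $t'=t(1+O(\zeta))$. For small $h$ we thus have $0\leq t'\leq2t$ and $\Var S\geq np(1-p)/2$.

By Theorem \ref{thm2}, each event in (\ref{events}) has probability $(1-\Phi(t'))\exp O(\tau^2h)$. The derivative of $\log(1-\Phi)$ is $-1/M$, so
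\[
\left|\log\frac{1-\Phi(t')}{1-\Phi(t)}\right|\leq C\tau|t'-t|\leq C\tau^2\zeta.
\]
Each of the two logarithms in the statement is therefore $O(\tau^2\zeta)$, and (\ref{zeta}) completes the proof. Under the additional assumption on $\sigma^2$ we have $\zeta\leq Ch$, which gives the last assertion. \cqfd

\vskip 3mm
\noindent\textbf{Proof of Corollary \ref{cor}.} The existence of the limit comes from the supermultiplicativity argument of \cite{lebowitz}. The event $\{x_{n,p}>y\}=\{\sum_{i\leq n}I(X_i\leq y)<np\}$ is increasing. By association and stationarity, its probability $\pi_n$ satisfies $\pi_{n+m}\geq\pi_n\pi_m$, and $\pi_1=1-F(y)>0$. Hence $n^{-1}\log\pi_n$ converges. On this event $F(y)-F_n(y)>F(y)-p$, so the lower bound on $\mathcal I(y)$ follows from Theorem \ref{thm3}. For the expansion, take $t=u\sqrt n/a_p$ in Theorem \ref{thm4}, divide by $n$ and let $n\to\infty$. \cqfd

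\section{Proof of Theorem \ref{thm5}}
Let $\kappa$ be nonincreasing with values in $(0,1]$, and let $0<p<1$. For $z\in\mathbb Z^d$ and $r\geq1$, declare the cube $z+\{1,\ldots,r\}^d$ open with probability
\[
q_r:=\frac{1-p}4\,\kappa(r)\,r^{-d-2},
\]
independently of all other cubes. Let $Y_i$ be the indicator of the event that $i$ belongs to an open cube. This field is stationary, and it is associated by Lemma \ref{lemA1}. Its mean $\pi$ satisfies
\[
0<q_1\leq\pi\leq\sum_rr^dq_r\leq\frac{1-p}2.
\]
For $k\neq0$, let $E_k$ be the event that some open cube contains both $0$ and $k$. By independence, $P(Y_0=0)P(Y_k=0)=P(Y_0=Y_k=0)(1-P(E_k))$. Hence
\[
\Cov(Y_0,Y_k)\leq P(E_k)\leq\sum_{r>|k|}r^dq_r\leq\kappa(|k|).
\]

\noindent\emph{Proof of (i).} Take $d=1$ and $X_i:=Y_i+U_i$, where the $U_i$ are uniform on $(0,1)$, independent, and independent of $(Y_i)$. This sequence is stationary and associated, and its covariances at nonzero lags are those of $(Y_i)$. Its marginal density is $1-\pi$ on $(0,1)$ and $\pi$ on $(1,2)$. Thus $F(1)>p$, $x_p=p/(1-\pi)\in(0,1)$, and (C.3) holds. If $\{1,\ldots,n\}$ is open, then $x_{n,p}>1$. So $P(x_{n,p}>1)\geq q_n$, and (i) holds with $y=1$.

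\vskip 2mm
\noindent\emph{Proof of (ii).} Take $p=1/2$ and $\kappa(r)=\exp(-r^{\gamma d})$. Then (C.1) holds and $cn\leq\Var S\leq Cn$. Put
\[
x:=t\sqrt{\Var S}\leq CBn^{1/(2-\gamma)}.
\]
Since $x=o(n)$, a large cube $\Lambda$ contains a cube $Q$ of side $r=\lceil(4x)^{1/d}\rceil$. The sum $W':=\sum_{i\in\Lambda\setminus Q}(Y_i-\pi)$ is independent of the event that $Q$ is open, and $\Var W'\leq\Var S=x^2/t^2$. So $P(W'>-x)\geq1/2$ for large $n$. If $Q$ is open, then $S-ES=(1-\pi)r^d+W'\geq2x+W'$. Therefore, for large $n$,
\[
P(Z>t)\geq\frac{q_r}2\geq\exp(-Cx^\gamma)\geq\exp\big(-CB^{\gamma-2}t^2\big),
\]
where $C$ does not depend on $B$. For $B$ large enough, this is at least $e^{-t^2/4}$. The left side of (\ref{cramer}) is then at least $t^2/4$, whereas the right side is $o(t^2)$. \cqfd

\appendix
\section{Appendix}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{\Alph{section}\arabic{lemma}}

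\begin{lemma}[\citealp{esary}]\label{lemA1}
Independent random variables are associated. Association is preserved by taking subfamilies, unions of independent families, coordinatewise nondecreasing functions, and limits in distribution.
\end{lemma}

\begin{lemma}[\citealp{newman}]\label{lemA2}
Let $Y$ be a finite associated family, and let $h_1,h_2,H_1,H_2$ be bounded measurable real functions with $h_1\preceq H_1$ and $h_2\preceq H_2$. Then
\[
\big|\Cov\big(h_1(Y),h_2(Y)\big)\big|\leq\Cov\big(H_1(Y),H_2(Y)\big).
\]
\end{lemma}
The functions may depend on common coordinates. The inequality is obtained by adding $\Cov(H_1+h_1,H_2\pm h_2)\geq0$ and $\Cov(H_1-h_1,H_2\mp h_2)\geq0$.

\begin{lemma}[\citealp{serfling}, Lemma 1.1.4]\label{lemA3}
For any distribution function $H$, any $y\in\mathbb R$ and $0<p<1$, the inequalities $H(y)\geq p$ and $\inf\{x:H(x)\geq p\}\leq y$ are equivalent.
\end{lemma}

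\begin{thebibliography}{99}

\bibitem[Bagai and Prakasa Rao(1991)]{bagai}
Bagai, I. and Prakasa Rao, B.~L.~S. (1991). Estimation of the survival function for stationary associated processes. \emph{Statist. Probab. Lett.} 12, 385--391.

\bibitem[Birkel(1988)]{birkel}
Birkel, T. (1988). On the convergence rate in the central limit theorem for associated processes. \emph{Ann. Probab.} 16, 1685--1698.

\bibitem[Biskup et al.(2003)]{bck}
Biskup, M., Chayes, L. and Koteck\'y, R. (2003). Critical region for droplet formation in the two-dimensional Ising model. \emph{Comm. Math. Phys.} 242, 137--183.

\bibitem[\c{C}a\u{g}{\i}n et al.(2016)]{cagin}
\c{C}a\u{g}{\i}n, T., Oliveira, P.~E. and Torrado, N. (2016). A moderate deviation for associated random variables. \emph{J. Korean Statist. Soc.} 45, 285--294.

\bibitem[Chatterjee(2007)]{chatterjee}
Chatterjee, S. (2007). Stein's method for concentration inequalities. \emph{Probab. Theory Related Fields} 138, 305--321.

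\bibitem[Chayes et al.(1987)]{ccs}
Chayes, J.~T., Chayes, L. and Schonmann, R.~H. (1987). Exponential decay of connectivities in the two-dimensional Ising model. \emph{J. Statist. Phys.} 49, 433--445.

\bibitem[Chazottes et al.(2007)]{cckr}
Chazottes, J.-R., Collet, P., K\"ulske, C. and Redig, F. (2007). Concentration inequalities for random fields via coupling. \emph{Probab. Theory Related Fields} 137, 201--225.

\bibitem[Chazottes et al.(2026)]{cgt}
Chazottes, J.-R., Gallo, S. and Takahashi, D. (2026). Finitary coding and Gaussian concentration for random fields. arXiv:2602.14618.

\bibitem[Chen et al.(2013)]{cfs}
Chen, L.~H.~Y., Fang, X. and Shao, Q.-M. (2013). From Stein identities to moderate deviations. \emph{Ann. Probab.} 41, 262--293.

\bibitem[Douge(2007)]{douge2007}
Douge, L. (2007). Vitesses de convergence dans la loi forte des grands nombres et dans l'estimation de la densit\'e pour des variables al\'eatoires associ\'ees. \emph{C. R. Math. Acad. Sci. Paris} 344, 515--518.

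\bibitem[Douge(2020)]{douge2020}
Douge, L. (2020). A Berry-Esseen theorem for sample quantiles under association. arXiv:2006.09770.

\bibitem[Doukhan and Neumann(2007)]{doukhan}
Doukhan, P. and Neumann, M.~H. (2007). Probability and moment inequalities for sums of weakly dependent random variables, with applications. \emph{Stochastic Process. Appl.} 117, 878--903.

\bibitem[Dvoretzky et al.(1956)]{dkw}
Dvoretzky, A., Kiefer, J. and Wolfowitz, J. (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. \emph{Ann. Math. Statist.} 27, 642--669.

\bibitem[Esary et al.(1967)]{esary}
Esary, J.~D., Proschan, F. and Walkup, D.~W. (1967). Association of random variables, with applications. \emph{Ann. Math. Statist.} 38, 1466--1474.

\bibitem[Fan(2023)]{fan}
Fan, X. (2023). Sharp moderate and large deviations for sample quantiles. arXiv:2306.15980.

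\bibitem[Henriques and Oliveira(2008)]{henriques}
Henriques, C. and Oliveira, P.~E. (2008). Large deviations for the empirical mean of associated random variables. \emph{Statist. Probab. Lett.} 78, 594--598.

\bibitem[Ioannides and Roussas(1999)]{ioannides}
Ioannides, D.~A. and Roussas, G.~G. (1999). Exponential inequality for associated random variables. \emph{Statist. Probab. Lett.} 42, 423--431.

\bibitem[Jirak(2026)]{jirak}
Jirak, M. (2026). Optimal Cram\'er-type moderate deviation principles, optimal transport and weak dependence. arXiv:2612.02925.

\bibitem[Lahiri and Sun(2009)]{lahiri}
Lahiri, S.~N. and Sun, S. (2009). A Berry-Esseen theorem for sample quantiles under weak dependence. \emph{Ann. Appl. Probab.} 19, 108--126.

\bibitem[Lebowitz and Schonmann(1988)]{lebowitz}
Lebowitz, J.~L. and Schonmann, R.~H. (1988). Pseudo-free energies and large deviations for non-Gibbsian FKG measures. \emph{Probab. Theory Related Fields} 77, 49--64.

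\bibitem[Marton and Shields(1994)]{marton}
Marton, K. and Shields, P.~C. (1994). The positive-divergence and blowing-up properties. \emph{Israel J. Math.} 86, 331--348.

\bibitem[Merlev\`ede et al.(2009)]{mpr2009}
Merlev\`ede, F., Peligrad, M. and Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. \emph{IMS Collections} 5, 273--292. arXiv:1202.4777.

\bibitem[Merlev\`ede et al.(2011)]{mpr2011}
Merlev\`ede, F., Peligrad, M. and Rio, E. (2011). A Bernstein type inequality and moderate deviations for weakly dependent sequences. \emph{Probab. Theory Related Fields} 151, 435--474.

\bibitem[Newman(1984)]{newman}
Newman, C.~M. (1984). Asymptotic independence and limit theorems for positively and negatively dependent random variables. \emph{IMS Lecture Notes Monogr. Ser.} 5, 127--140.

\bibitem[Oliveira(2005)]{oliveira}
Oliveira, P.~E. (2005). An exponential inequality for associated variables. \emph{Statist. Probab. Lett.} 73, 189--197.

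\bibitem[Rai\v{c}(2007)]{raic}
Rai\v{c}, M. (2007). CLT-related large deviation bounds based on Stein's method. \emph{Adv. Appl. Probab.} 39, 731--752.

\bibitem[Serfling(1980)]{serfling}
Serfling, R.~J. (1980). \emph{Approximation Theorems of Mathematical Statistics}. Wiley, New York.

\bibitem[Sreehari(2017)]{sreehari}
Sreehari, M. (2017). Order of approximation in the central limit theorem for associated random variables and a moderate deviation result. arXiv:1709.05821.

\bibitem[Tikhomirov(1980)]{tikhomirov}
Tikhomirov, A.~N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory Probab. Appl.} 25, 790--809.

\bibitem[Xing et al.(2008)]{xing}
Xing, G., Yang, S. and Liu, A. (2008). Exponential inequalities for positively associated random variables and applications. \emph{J. Inequal. Appl.}, Article ID 385362.

\bibitem[Yu(1993)]{yu}
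Yu, H. (1993). A Glivenko-Cantelli lemma and weak convergence for empirical processes of associated sequences. \emph{Probab. Theory Related Fields} 95, 357--370.

\end{thebibliography}

\end{document}
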